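# The Clean-Qubit Cost of Testing a Unitary Channel Under Depolarizing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box implements a known unitary with depolarizing noise of unknown strength. We ask how many clean qubits it takes to decide whether the box is $\varepsilon_1$-close to the unitary or $\varepsilon_2$-far from it in diamond distance, for $0<\varepsilon_1<\varepsilon_2<1$. Queries, noiseless memory, unital control and maximally mixed ancillas are free. Each clean qubit and each intermediate binary projective measurement costs one unit. For error probability $\delta\le1/3$, the optimal expected cost is $\Theta\big(1+\varepsilon_1\varepsilon_2(\varepsilon_2-\varepsilon_1)^{-2}\log_2(1/\delta)\big)$ in every dimension. As $\delta\to0$, the leading constant is $4$, up to a factor $1-O(\varepsilon_2)$. The optimal worst-case cost has the same order with each $\varepsilon_i$ replaced by $\sqrt{\varepsilon_i}$. If instead $\varepsilon_1=0$, four clean qubits suffice for every $\delta$. The lower bounds come from a chain rule that limits the growth of quantum relative entropy by the entropy that the noise produces.

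---

Testing a gate consumes uses of the gate, and it consumes freshly initialized qubits. Ghosh, Jackson and Datta [1] determined the first cost for a known unitary under depolarizing noise. Standard testing takes $\Theta(1/\varepsilon)$ queries, and tolerant testing takes $\Theta(\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2)$. They also showed that a standard tester can trade inputs for depth, so that $O(1)$ inputs and measurements suffice at constant confidence. Their tolerant tester, however, uses a new input for every query.

Can tolerant testing also be done with a bounded supply of inputs? A tester with a perfect memory might hope to accumulate the signal in a few qubits, as phase estimation does for coherent errors. Counting input *states* cannot settle this, because one large state can contain any number of inputs. We therefore count clean qubits, as in the one-clean-qubit model [2] and the resource theory of purity [3].

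In this Letter, we determine this cost up to absolute constants (Table I). It diverges as $\varepsilon_2/\varepsilon_1\to1$, however many queries are allowed. For weak noise and small error probability we also find the leading constant of the expected cost, and classical reversible control attains it. The lower bound extends to distinguishing two strengths of circuit-level depolarizing noise.

| Cost | Standard testing | Tolerant testing |
|---|---|---|
| Testers of Ref. [1] | $O(\log d\,\log\frac1\delta)$ | $O\big(\frac{\varepsilon_2\log d}{(\varepsilon_2-\varepsilon_1)^2}\log\frac1\delta\big)$ |
| Optimal, expected | $\le4$ (Th. 1) | $\Theta\big(1+\frac{\varepsilon_1\varepsilon_2}{(\varepsilon_2-\varepsilon_1)^2}\log\frac1\delta\big)$ (Th. 2) |
| Optimal, worst case | $\le4$ (Th. 1) | $\Theta\big(1+\frac{\sqrt{\varepsilon_1\varepsilon_2}}{(\sqrt{\varepsilon_2}-\sqrt{\varepsilon_1})^2}\log\frac1\delta\big)$ (Th. 2) |

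**Table I.** Clean qubits plus intermediate binary measurements, under the depolarizing assumption, in dimension $d$ and with error probability $\delta\le1/3$.

Work on channel testing has measured the use of the black box [1, 4–6]. Thermodynamic costs have been studied for phase estimation [7] and for accurate information processing [8]. The closest quantum result we know is due to Zhou [9], who considered $N$ uses of a strictly contractive qubit channel under unital control. Zhou bounded the Fisher information by $O(1)$ without an ancilla and by $O(N)$ with a bounded ancilla. When the parameter is the depolarizing strength, our chain rule improves the second bound to $O(1)$.

The closest idea is the thermodynamic uncertainty relation [10, 11]. For classical driven systems, Koyuk and Seifert [12] bounded the response to a change of time scale by the entropy production, and asked for quantum extensions. Their bound is the classical, infinitesimal counterpart of our Lemma A.1. The quantum relation for currents in Ref. [13] contains an extra coherence term. Our inequality compares final states, is restricted to Hermitian jump operators, and has no such term. It differs from the general chain rule for relative entropy [14] in charging for the entropy produced, with no charge per query.

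*Preliminaries*: We write $\log$ for $\log_2$. The entropy $S$ and the relative entropy $D$ are in nats. For $d\ge2$ and $\lambda\in[0,1]$, let
$$\mathcal N_\lambda(\rho)=(1-\lambda)\rho+\lambda\operatorname{Tr}(\rho)\,\mathbb I/d .$$
Its diamond distance from the identity is $d_\diamond(\mathcal N_\lambda,\mathrm{id})=2\lambda(1-d^{-2})$ [1]. Thus the distance $\varepsilon_i$ corresponds to $\lambda_i=\varepsilon_i/(2(1-d^{-2}))\le2\varepsilon_i/3$. We put
$$R=\frac{\varepsilon_2}{\varepsilon_1},\qquad \Gamma(r)=\frac{4r}{(r-1)^2},\qquad\text{so that}\qquad \Gamma(R)=\frac{4\varepsilon_1\varepsilon_2}{(\varepsilon_2-\varepsilon_1)^2}.$$

*The problem*: The black box is $\mathcal N_\lambda$ followed by a known unitary. The tester can undo that unitary, so we take the box to be $\mathcal N_\lambda$.

**Problem 1** [1]. With error probability at most $\delta\le1/3$, decide between:

- **P1.1** *Standard testing.* $H_0:\lambda=0$ and $H_1:d_\diamond(\mathcal N_\lambda,\mathrm{id})\ge\varepsilon$, where $0<\varepsilon<1$.
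- **P1.2** *Tolerant testing.* $H_0:d_\diamond(\mathcal N_\lambda,\mathrm{id})\le\varepsilon_1$ and $H_1:d_\diamond(\mathcal N_\lambda,\mathrm{id})\ge\varepsilon_2$, where $0<\varepsilon_1<\varepsilon_2<1$.

*Access Model*: A tester has a classical record and a finite-dimensional noiseless quantum register, both initially empty. It chooses each step using the record. The following steps are **free**:

- applying the box to a subsystem;
- tossing a coin and recording the result;
- applying any channel that maps the maximally mixed input state to the maximally mixed output state. This includes unitaries, discarding, and appending maximally mixed systems.

The following steps **cost one unit**:

- appending a clean qubit $|0\rangle$;
- making a two-outcome projective measurement and recording the result.

Measurements must be charged, because measuring a mixed qubit produces a clean one. The tester ends with one arbitrary POVM, which is free, and gives its answer. It must halt with probability one for every $\lambda$.

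Preparing any $k$-qubit state costs at most $k$. A tester with $L$ such inputs and $L$ binary projective measurements therefore costs at most $(k+1)L$.

For P1.2, let $C_{\rm avg}$ be the infimum, over correct testers, of the largest expected cost under $H_0$ or $H_1$. Let $C_{\max}$ be the least $B$ such that some correct tester never pays more than $B$.

The query lower bounds of Ref. [1] remain valid in this model. They rest on the relative entropy between Bernoulli variables, and one Bernoulli($\lambda$) sample simulates a query.

*Results*: All our testers use one free primitive, which we call a *kick* (Lemma A.3). Given a unitary $V$, a kick uses one query to apply $V$ or $V^\dagger$ with probability $q/2$ each, and otherwise does nothing. Here $q\le1/2$ is a known multiple of $\lambda$. At $\lambda=\lambda_i$ it takes a value $q_i\in[\varepsilon_i/4,\varepsilon_i/3]$, and $q_2/q_1=R$.

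**Theorem 1** (Standard Tester). *Problem P1.1 can be solved with four clean qubits, no intermediate measurement, and the optimal number $O(\log(1/\delta)/\varepsilon)$ of queries.*

*Proof.* Use Algorithm 1 with $J=1$. Without noise, the counter $x$ never moves. With noise, it advances in about a quarter of the steps, which carries it halfway around its cycle. Appendix B.1 gives the error bound. ∎

> **Algorithm 1** Detector with parameters $J,M\in\mathbb N$
> 1. Prepare $y\in\mathbb Z_{4J}$ uniform on $\{0,\dots,J-1\}$ and $x\in\mathbb Z_{4M}$ uniform on $\{0,\dots,M-1\}$. Each takes two clean qubits and a maximally mixed system.
> 2. Repeat $T=8M$ times: kick with $V:y\mapsto y+1$, then apply the permutation that adds $1$ to $x$ if $2J\le y<3J$.
> 3. Measure whether $x\in\{0,\dots,M-1\}$. If not, the detector *fires*.

**Theorem 2** (Tolerant Tester, Optimality). *For Problem P1.2, with absolute implied constants,*
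$$C_{\rm avg}=\Theta\Big(1+\Gamma(R)\log\tfrac1\delta\Big),\qquad C_{\max}=\Theta\Big(1+\Gamma(\sqrt R)\log\tfrac1\delta\Big).$$
*If $R$ is bounded by a constant, one tester attains both orders and also uses the optimal number $O(\varepsilon_2(\varepsilon_2-\varepsilon_1)^{-2}\log(1/\delta))$ of queries.*

*Proof.* For bounded $R$, we expose each clean qubit to about $1/\varepsilon_2$ kicks before measuring it. For large $R$, we use Algorithm 1, which has constant cost. It can be tuned to make both of its errors $e^{-\Omega(\sqrt R)}$, or either one of them $e^{-\Omega(R)}$. These tunings give the worst-case and expected bounds respectively (Appendix B.2).

For the lower bounds, put $t_i=-\ln(1-\lambda_i)$. Lemmas A.1 and A.2 show that, for all states $\rho,\sigma$ of the system and any ancilla,
$$D\big(\mathcal N_{\lambda_1}(\rho)\,\|\,\mathcal N_{\lambda_2}(\sigma)\big)\le D(\rho\|\sigma)+\frac{S(\mathcal N_{\lambda_1}(\rho))-S(\rho)}{\Gamma(t_2/t_1)}.\tag{1}$$
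So a query separates the hypotheses only in proportion to the entropy it adds. Each paid step makes room for at most one bit of entropy. Appendix C combines these two facts. ∎

At constant $\delta$, both costs are $\Theta(\varepsilon_2^2/(\varepsilon_2-\varepsilon_1)^2)$. Hence no tester solves P1.2 for all gaps with a bounded number of bounded-size inputs and measurements.

**Theorem 3** (Tolerant Tester, Leading Constant). *For fixed $d,\varepsilon_1,\varepsilon_2$ in Problem P1.2,*
$$\big(1-\tfrac23\varepsilon_2\big)^2\,\Gamma(R)\le\liminf_{\delta\to0}\frac{C_{\rm avg}}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{C_{\rm avg}}{\log(1/\delta)}\le\Gamma(R).$$
*Apart from undoing the target, the upper bound uses only unitaries that permute the computational basis.*

*Proof.* Algorithm 2 probes the box with a slightly unbalanced string of known Hamming weight. It measures only the new weight and then compresses the string, which returns most of the clean qubits for the next round. The compression is that of algorithmic cooling [15], and the stopping rule follows Wald [16]. Appendix B.3 computes the cost. The lower bound is Theorem C.2. ∎

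> **Algorithm 2** Recycling tester with parameters $n,\theta,h_+,h_-$
>
> Put $w=(1-\theta)n/2\in\mathbb N$, $k=\lfloor\log\binom nw\rfloor$, $\bar q=(q_1+q_2)/2$ and $W=0$. Take $k$ maximally mixed qubits followed by $n-k$ clean qubits. Repeat:
> 1. Permute the basis so that $\{0,1\}^k0^{n-k}$ is mapped into the strings of weight $w$.
> 2. Kick each qubit once with the bit flip.
> 3. Measure the weight $w'$, and add $w'-w-n\theta\bar q$ to $W$.
> 4. Put $k'=\lceil\log\binom n{w'}\rceil$. Permute the strings of weight $w'$ into $\{0,1\}^{k'}0^{n-k'}$. If $k'>k$, replace qubits $k+1,\dots,k'$ by clean ones.
> 5. Return $H_1$ if $W\ge h_+$. Return $H_0$ if $W\le-h_-$.

*Conclusion and Discussion*: Up to constant factors, the clean-qubit cost of tolerant testing depends on the two tolerances only through their ratio. For weak noise and small $\delta$, one unit of expected cost buys $1/\Gamma(R)$ bits of confidence, and quantum control improves this by at most a factor $1+O(\varepsilon_2)$.

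The lower bound does not need the noise to be global. Suppose the box is any known circuit in which each gate is followed by local depolarizing noise, of strength either $p_1$ or $p_2$, with $0<p_1<p_2<1$. By Theorem C.1, deciding which has expected cost at least
$$\Gamma\!\left(\frac{\ln(1-p_2)}{\ln(1-p_1)}\right)(1-2\delta)\log\frac{1-\delta}{\delta},$$
whatever the size of the circuit.

The same theorem limits estimation. Take a protocol with a fixed finite number of steps and cost at most $B$, and let $t_2\to t_1$. The Fisher information of any final measurement about $t=-\ln(1-\lambda)$ is then at most $B\ln2/(2t^2)$, independently of the number of queries. This is the improvement on Ref. [9] stated above.

We have not found the leading constant of $C_{\max}$, and we do not claim that our tolerant testers for large $R$ are query-optimal. It is also open which unital noise models with non-Hermitian jump operators obey an inequality like Eq. (1).

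## References

[1] H. Ghosh, A. Jackson and A. Datta, *Unitary channel testing under a depolarizing noise assumption*, arXiv:2606.10730.

[2] E. Knill and R. Laflamme, Phys. Rev. Lett. **81**, 5672 (1998).

[3] M. Horodecki, P. Horodecki and J. Oppenheim, Phys. Rev. A **67**, 062104 (2003).

[4] O. Fawzi, N. Flammarion, A. Garivier and A. Oufkir, *Quantum channel certification with incoherent measurements*, COLT 2023.

[5] K. Chen, Q. Wang and Z. Zhang, *Strict hierarchy for quantum channel certification to unitary*, arXiv:2604.26900.

[6] J. Bao, Y. Cai and Z.-X. Shang, *Optimal tolerant testing of Lindbladian dissipation*, arXiv:2609.38160.

[7] P. Lipka-Bartosik and R. Demkowicz-Dobrzański, J. Phys. A **51**, 474001 (2018).

[8] G. Chiribella, F. Meng, R. Renner and M.-H. Yung, Nat. Commun. **13**, 7155 (2022).

[9] S. Zhou, *Limits of noisy quantum metrology with restricted quantum controls*, arXiv:2402.18765.

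[10] A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015).

[11] T. R. Gingrich, J. M. Horowitz, N. Perunov and J. L. England, Phys. Rev. Lett. **116**, 120601 (2016).

[12] T. Koyuk and U. Seifert, Phys. Rev. Lett. **125**, 260604 (2020).

[13] T. Van Vu and K. Saito, *Thermodynamics of precision in Markovian open quantum dynamics*, arXiv:2111.04599.

[14] K. Fang, O. Fawzi, R. Renner and D. Sutter, *A chain rule for the quantum relative entropy*, arXiv:1909.05826.

[15] L. J. Schulman and U. V. Vazirani, *Molecular scale heat engines and scalable quantum computation*, STOC 1999.

[16] A. Wald, Ann. Math. Statist. **16**, 117 (1945).

[17] R. König and G. Smith, IEEE Trans. Inf. Theory **60**, 1536 (2014).

[18] C. A. León and F. Perron, Ann. Appl. Probab. **14**, 958 (2004).

[19] D. Aharonov, M. Ben-Or, R. Impagliazzo and N. Nisan, *Limitations of noisy reversible computation*, arXiv:quant-ph/9611028.

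## Appendix A: Lemmas

### A.1 The Chain Rule

For a Hermitian operator $L_j$, write $\mathcal D_j(X)=-[L_j,[L_j,X]]$. This is a unital Lindblad generator.

**Lemma A.1.** *Let $\mathcal A=\sum_ja_j\mathcal D_j$ and $\mathcal B=\sum_jb_j\mathcal D_j$ be finite sums on a finite-dimensional system. Suppose that $a_j,b_j>0$ and $1/r\le b_j/a_j\le r$ for some $r>1$. Then, for all states $\rho,\sigma$,*
$$D(e^{\mathcal A}\rho\,\|\,e^{\mathcal B}\sigma)\le D(\rho\|\sigma)+\frac{S(e^{\mathcal A}\rho)-S(\rho)}{\Gamma(r)}.$$

*Proof.* First let $\rho,\sigma>0$. The states $\rho_s=e^{s\mathcal A}\rho$ and $\sigma_s=e^{s\mathcal B}\sigma$ stay positive definite, because the evolutions are unital. All functions below are therefore smooth. Write $\partial_1D[X]$, $\partial_2D[X]$ and $\partial S[X]$ for directional derivatives at $(\rho_s,\sigma_s)$ and at $\rho_s$. Then
$$\frac{d}{ds}D(\rho_s\|\sigma_s)=\sum_j\big(a_j\,\partial_1D[\mathcal D_j\rho_s]+b_j\,\partial_2D[\mathcal D_j\sigma_s]\big),\qquad \frac d{ds}S(\rho_s)=\sum_ja_j\,\partial S[\mathcal D_j\rho_s].\tag{A1}$$

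Fix $s$ and $j$, and drop both indices. Put $\rho(x)=e^{-ixL}\rho e^{ixL}$ and $\sigma(y)=e^{-iyL}\sigma e^{iyL}$. At zero we have $\rho'=-i[L,\rho]$ and $\rho''=\mathcal D\rho$, and likewise for $\sigma$. Let $Q$ be the $2\times2$ Hessian at the origin of
$$(x,y)\mapsto D(\rho+x\rho'\,\|\,\sigma+y\sigma').$$
Joint convexity of the relative entropy gives $Q\ge0$.

The function $\phi(x,y)=D(\rho(x)\|\sigma(y))$ satisfies, at the origin,
$$\phi_{xx}=Q_{11}+\partial_1D[\mathcal D\rho],\qquad\phi_{yy}=Q_{22}+\partial_2D[\mathcal D\sigma],\qquad\phi_{xy}=Q_{12}.$$
By unitary invariance, $\phi$ depends only on $x-y$, so $\phi_{xx}=\phi_{yy}=-\phi_{xy}$. With $v=\big(\frac{a+b}{2b},1\big)^{\mathsf T}$, we obtain
$$\begin{aligned}a\,\partial_1D[\mathcal D\rho]+b\,\partial_2D[\mathcal D\sigma]&=-aQ_{11}-(a+b)Q_{12}-bQ_{22}\\&=\frac{(a-b)^2}{4b}Q_{11}-b\,v^{\mathsf T}Qv\;\le\;\frac{aQ_{11}}{\Gamma(r)}.\end{aligned}\tag{A2}$$
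The last step uses $Q\ge0$ and $(a-b)^2/(4ab)\le1/\Gamma(r)$.

It remains to identify $Q_{11}$. Since $\operatorname{Tr}\rho\ln\sigma$ is linear in $\rho$, we have $Q_{11}=-\frac{d^2}{dx^2}S(\rho+x\rho')\big|_{x=0}$. Differentiating the constant function $S(\rho(x))$ twice gives
$$Q_{11}=\partial S[\mathcal D\rho].\tag{A3}$$
This is a form of the quantum de Bruijn identity [17]. Equations (A1)–(A3) give $\frac d{ds}D(\rho_s\|\sigma_s)\le\Gamma(r)^{-1}\frac d{ds}S(\rho_s)$. Integrate over $s\in[0,1]$.

For general states, mix both with the maximally mixed state with weight $\eta$, and let $\eta\to0$. By joint convexity, mixing does not increase $D(\rho\|\sigma)$. The entropy is continuous and the left side is lower semicontinuous, so the inequality passes to the limit. ∎

### A.2 The Depolarizing Channel

**Lemma A.2.** *For $\lambda<1$, the channel $\mathcal N_\lambda$ acting on a subsystem $A$ equals $\exp(t\sum_j\mathcal D_j)$, where $t=-\ln(1-\lambda)$ and the Hermitian operators $L_j$ do not depend on $\lambda$.*

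*Proof.* Let $\{G_j\}_{j=1}^{d^2}$ be a Hilbert–Schmidt orthonormal basis of Hermitian operators on $A$, and put $L_j=G_j/\sqrt{2d}$. We have $\sum_jG_jXG_j=\mathbb I\otimes\operatorname{Tr}_AX$ and $\sum_jG_j^2=d\,\mathbb I$. Hence $\sum_j\mathcal D_j=\mathcal N_1-\mathrm{id}$. Since $\mathcal N_1$ is idempotent, the exponential equals $e^{-t}\,\mathrm{id}+(1-e^{-t})\mathcal N_1$. ∎

**Lemma A.3** (Kicks). *For any unitary $V$, one query and free operations implement*
$$\rho\mapsto(1-q)\rho+\tfrac q2\big(V\rho V^\dagger+V^\dagger\rho V\big),$$
*where $q=\lambda/2$ for even $d$ and $q=(1-d^{-2})\lambda/2$ for odd $d$.*

*Proof.* Append a maximally mixed system $A$ with basis $|0\rangle,\dots,|d-1\rangle$. Let $f(a)=1$ if $a<\lfloor d/2\rfloor$, and $f(a)=0$ otherwise. Apply $\sum_a|a\rangle\langle a|\otimes V^{f(a)}$, query the box on $A$, apply the inverse unitary, and discard $A$.

With probability $\lambda$, the query replaces $a$ by an independent uniform label $a'$. Otherwise $a'=a$. The net operation is $V^{f(a)-f(a')}$. It equals each of $V$ and $V^\dagger$ with probability $\lambda\mu(1-\mu)$, where $\mu=\lfloor d/2\rfloor/d$. ∎

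In both cases $q$ lies between $1/4$ and $1/3$ of $d_\diamond(\mathcal N_\lambda,\mathrm{id})$. Different kicks are independent.

### A.3 A Concentration Bound

**Lemma A.4** (León and Perron [18]). *Consider a stationary, ergodic, reversible finite Markov chain $(y_i)$ with second largest eigenvalue $1-g\ge0$. Let $f$ take values in $[0,1]$ and have stationary mean $\mu$. Then, for $\eta>0$,*
$$\Pr\Big(\Big|\sum_{i=1}^Tf(y_i)-\mu T\Big|\ge\eta T\Big)\le2\exp\Big(-\frac{2g}{2-g}\eta^2T\Big)\le2e^{-g\eta^2T}.$$

## Appendix B: Upper Bounds

### B.1 The Detector and the Standard Tester

**Lemma B.1.** *For Algorithm 1 and every $s\in[0,1]$,*
$$\Pr(\text{does not fire})\le8e^{-qT/(64J^2)},\qquad\Pr(\text{fires})\le2e^{-sJ+qTs^2}.$$

*Proof.* Let $N$ be the number of steps in which $x$ advances. If $M\le N\le3M$, then $x$ ends in $\{M,\dots,4M-1\}$ and the detector fires.

The first bound is trivial for $q=0$. For $q>0$, the walk $y$ is ergodic and reversible, with uniform stationary law. Its eigenvalues $1-q+q\cos(\pi j/2J)$ are nonnegative, and its gap is $g=2q\sin^2(\pi/4J)\ge q/J^2$. In stationarity, $\mathbb EN=T/4=2M$. Apply Lemma A.4 with $\eta=1/8$. The initial law of $y$ is at most four times the stationary law, which multiplies the bound by four.

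If the detector fires, then $N\ge1$. The displacement of $y$, counted in $\mathbb Z$, must then have exceeded $J$ in absolute value at some time. This displacement is a martingale. By Doob's maximal inequality, the probability is at most $2e^{-sJ}(1+q(\cosh s-1))^T$. Finally, $\cosh s-1\le s^2$. ∎

*Proof of Theorem 1.* Take $J=1$ and $M=\lceil32\ln(8/\delta)/\varepsilon\rceil$, and answer $H_1$ if the detector fires. Under $H_0$ it never fires. Under $H_1$ we have $q\ge\varepsilon/4$, so it fails to fire with probability at most $8e^{-\varepsilon M/32}\le\delta$. It makes $8M$ queries, and its only measurement is the final one. ∎

**Lemma B.2.** *For every $\tau>0$ there is a subroutine of cost $5$ such that*
$$\Pr(\text{fires})\le2e^{-1/(4\tau q_1)}\ \text{ if }q\le q_1,\qquad\Pr(\text{does not fire})\le8e^{-\tau q_2/128}\ \text{ if }q\ge q_2 .$$

*Proof.* Take an integer $J\ge\max\{1/(2\tau q_1),\sqrt{8/\tau}\}$ and $M=\lfloor\tau J^2/8\rfloor$. Then $\tau J^2/2\le T\le\tau J^2$. Apply Lemma B.1 with $s=1/(2\tau q_1J)$. ∎

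### B.2 Tolerant Tester

We prove the upper bounds in Theorem 2. Let $R_0$ be a sufficiently large absolute constant.

*Bounded ratio.* Put $m=\lfloor1/(2q_2)\rfloor\ge1/(4q_2)$. In each trial, kick a clean qubit $m$ times with the bit flip and measure it. The outcome is $1$ with probability $p(q)=\frac12(1-(1-2q)^m)$, which increases on $[0,1/2]$. For $q\le q_2$ we have $p'(q)=m(1-2q)^{m-1}\ge m/e$. Therefore
$$G:=p(q_2)-p(q_1)\ge\frac{\varepsilon_2-\varepsilon_1}{4e\,\varepsilon_2}.$$

Run $L=\lceil2\ln(1/\delta)/G^2\rceil$ trials and compare the empirical mean with $(p(q_1)+p(q_2))/2$. By Hoeffding's inequality, the error is at most $\delta$. The number of queries is $mL=O(\varepsilon_2(\varepsilon_2-\varepsilon_1)^{-2}\log(1/\delta))$. The cost is always $2L=O(R\,\Gamma(R)\log(1/\delta))$. Since $\Gamma(R)\le\Gamma(\sqrt R)$, this proves both upper bounds for $R\le R_0$, and the last claim of the theorem.

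*Worst-case cost for $R>R_0$.* Use Lemma B.2 with $\tau=(q_1q_2)^{-1/2}$. Both errors are at most $p=8e^{-\sqrt R/128}$. A majority vote over $2k-1$ runs errs with probability at most $(4p)^k\le e^{-k\sqrt R/256}$. Take $k=\lceil256\ln(1/\delta)/\sqrt R\rceil$. The cost is at most $10k$, and $\Gamma(\sqrt R)\ge4/\sqrt R$.

*Expected cost for $R>R_0$.* Put $p=8e^{-R/2000}\le1/4$. Lemma B.2 gives two subroutines:

- With $\tau=128\ln(32)/q_2$, the error is at most $p$ under $H_0$ and at most $1/4$ under $H_1$.
- With $\tau=1/(4q_1\ln8)$, the error is at most $1/4$ under $H_0$ and at most $p$ under $H_1$.

In each round, run both. Add $1$ to a score if both fire, and subtract $1$ if neither fires. Answer $H_1$ when the score reaches $k$, and $H_0$ when it reaches $-k$.

Under either hypothesis, a round moves the score the wrong way with probability at most $p$, and the right way with probability at least $1/2$. By the gambler's ruin formula, the error is at most $(2p)^k\le e^{-kR/4000}$. The drift is at least $1/4$, so the expected number of rounds is at most $4k$. Take $k=\lceil4000\ln(1/\delta)/R\rceil$. The expected cost is at most $40k$, and $\Gamma(R)\ge4/R$. The tester halts for every $\lambda$, since a step of $-1$ always has positive probability. ∎

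### B.3 The Recycling Tester

We prove the upper bound in Theorem 3. In Algorithm 2, put $Y=w'-w$. Whichever string of weight $w$ is used, $Y$ is the difference of independent $\mathrm{Bin}(n-w,q)$ and $\mathrm{Bin}(w,q)$ variables. So the values of $Y$ in successive rounds are i.i.d., with $\mathbb EY=n\theta q$ and $\operatorname{Var}Y\le n$. Using $1+x\le e^x$ gives
$$\mathbb Ee^{zY}\le e^{nq\psi(z)},\qquad\psi(z)=\cosh z-1+\theta\sinh z.\tag{B1}$$
The increments $Y-n\theta\bar q$ of $W$ are not identically zero, so the tester halts for every $\lambda$.

*Error probability.* Fix $\gamma\in(0,1)$, write $\Delta=q_2-q_1$, and set
$$s=\frac{(1-\gamma)\theta\Delta}{q_1},\qquad u=\frac{(1-\gamma)\theta\Delta}{q_2},\qquad h_+=\frac{\ln(1/\delta)}s,\qquad h_-=\frac{\ln(1/\delta)}u .$$
For $z=O(\theta)$ we have $\psi(z)=z^2/2+\theta z+O(\theta^4)$. Hence, for all sufficiently small $\theta>0$,
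$$q_1\psi(s)-s\theta\bar q=-\tfrac12\gamma s\theta\Delta+O(\theta^4)<0,\qquad q_2\psi(-u)+u\theta\bar q=-\tfrac12\gamma u\theta\Delta+O(\theta^4)<0 .$$
Fix such a rational $\theta$. Note that $\psi(s)>0>\psi(-u)$. By Eq. (B1), $e^{sW}$ is a supermartingale for every $q\le q_1$, and $e^{-uW}$ is a supermartingale for every $q\ge q_2$. The maximal inequality for nonnegative supermartingales bounds the two errors by $e^{-sh_+}=e^{-uh_-}=\delta$.

*Cost of a round.* Let $\ell=\log\frac{1+\theta}{1-\theta}=\log\frac{n-w}w$. For $j\ge w$ we have $\binom n{j+1}/\binom nj\le2^\ell$, and for $w'\le w$ we have $\binom n{w'}\le\binom nw$. Step 4 therefore uses at most $\ell|Y|+2$ clean qubits. Step 3 takes $\lceil\log(n+1)\rceil$ binary measurements, one for each bit of the weight. The expected cost of a round is thus at most
$$c(q)=\ell\,(n\theta q+\sqrt n)+\log(n+1)+3 .$$

*Total cost.* The increments of $W$ have mean $n\theta(q-\bar q)$ and absolute value at most $2n$. The initial register costs at most $n$. Apply Wald's identity to $W$ and to the sum of the round costs. The expected total cost is at most
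$$n+\frac{(h_++2n)\,c(q)}{n\theta(q-\bar q)}\quad\text{for }q\ge q_2,\qquad n+\frac{(h_-+2n)\,c(q)}{n\theta(\bar q-q)}\quad\text{for }q\le q_1 .$$
These expressions are largest at $q=q_2$ and $q=q_1$ respectively, where $|q-\bar q|=\Delta/2$. Letting $\delta\to0$ with $n,\theta,\gamma$ fixed gives
$$\limsup_{\delta\to0}\frac{C_{\rm avg}}{\ln(1/\delta)}\le\frac2{n\theta\Delta}\max\Big\{\frac{c(q_2)}s,\frac{c(q_1)}u\Big\}.$$
Let $n\to\infty$ along values for which $w$ is an integer. The right side tends to
$$\frac{2\ell}{(1-\gamma)\theta}\cdot\frac{q_1q_2}{\Delta^2}.$$
Finally let $\theta\to0$, so that $\ell/\theta\to2/\ln2$, and then let $\gamma\to0$. The limit is $\Gamma(R)/\ln2$, as required. ∎

## Appendix C: Lower Bounds

**Theorem C.1.** *Consider two black boxes built from the same finite sequence of unitaries and noise layers. Each layer is $\exp(\sum_ja_j\mathcal D_j)$ in the first box and $\exp(\sum_jb_j\mathcal D_j)$ in the second, with Hermitian jump operators, positive rates and $1/r\le b_j/a_j\le r$ for some $r>1$. Suppose a tester halts almost surely on both, with distributions $P$ and $P'$ on a finite set of outputs. If $C$ is its cost when run on the first box, then*
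$$\mathbb E\,C\ge\frac{\Gamma(r)}{\ln2}\,D(P\|P').$$

*Proof.* Count each unitary and each noise layer inside a query as a separate step. After $k$ steps on the first box, let $p(h)$ be the probability of the record $h$, and let $\rho_h$ be the conditional state of the register. Define $p'(h)$ and $\sigma_h$ in the same way for the second box. The record determines the dimension $d_h$ of the register and the next operation. Put
$$I_k=D(p\|p')+\sum_hp(h)\,D(\rho_h\|\sigma_h),\qquad F_k=\sum_hp(h)\,\big(\ln d_h-S(\rho_h)\big)\ge0 .$$
The quantity $I_k$ is the relative entropy between the two joint states of record and register. The quantity $F_k$ is the unused purity, as in the analysis of noisy reversible circuits [19]. We track
$$\Phi_k=\Gamma(r)\,I_k+F_k,\qquad\Phi_0=0,$$
through each kind of step.

- A coin toss changes neither term.
- A free channel increases neither term. This is data processing, since $\ln d_h-S(\rho_h)=D(\rho_h\|\mathbb I/d_h)$.
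- A noise layer does not increase $\Phi$, by Lemma A.1 applied for each $h$.
- A clean qubit leaves $I$ unchanged and adds $p(h)\ln2$ to $F$.
- A binary projective measurement $\{\Pi_0,\Pi_1\}$ does not increase $I$, by data processing. Let its outcome probabilities be $\pi_x$ and its conditional states be $\rho_{hx}$. Then
$$\sum_x\pi_xS(\rho_{hx})=S\Big(\sum_x\Pi_x\rho_h\Pi_x\Big)+\sum_x\pi_x\ln\pi_x\ge S(\rho_h)-\ln2,$$
so it adds at most $p(h)\ln2$ to $F$.
- The final POVM, followed by discarding the register, increases neither term. Nothing changes after halting.

By induction, $\Gamma(r)\,D(p\|p')\le\Phi_k\le\ln2\cdot\mathbb E\,C$ for every $k$. Coarse-grain the record to the output, with an extra symbol for "not yet halted". As $k\to\infty$, these distributions converge to $P$ and $P'$. Data processing and lower semicontinuity complete the proof. ∎

**Theorem C.2.** *For Problem P1.2, let $\beta=(1-\frac23\varepsilon_2)^2\ge\frac19$. Then $C_{\max}\ge C_{\rm avg}\ge1-2\delta$, and*
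$$C_{\rm avg}\ge\beta\,\Gamma(R)\,(1-2\delta)\log\frac{1-\delta}\delta,\qquad C_{\max}\ge\frac\beta2\,\Gamma(\sqrt R)\,\log\frac1{4\delta(1-\delta)} .$$

*Proof.* Until the first paid step, the register is maximally mixed and the law of the record does not depend on $\lambda$. The output distributions at $\lambda_1$ and $\lambda_2$ differ by at least $1-2\delta$ in total variation. So the tester pays with probability at least $1-2\delta$.

By Lemma A.2, Theorem C.1 applies to $\mathcal N_{\lambda_1}$ and $\mathcal N_{\lambda_2}$ with $r=t_2/t_1$. A correct tester has $D(P\|P')\ge(1-2\delta)\ln\frac{1-\delta}\delta$. Hence
$$C_{\rm avg}\ge\Gamma(t_2/t_1)\,(1-2\delta)\log\frac{1-\delta}\delta .$$

Next take a tester that never pays more than $B$, and run it at the intermediate strength $t=\sqrt{t_1t_2}$. One of its two answers has probability at least $1/2$. That answer has probability at most $\delta$ at either $t_1$ or $t_2$. For the corresponding pair of boxes, $D(P\|P')\ge\frac12\ln\frac1{4\delta(1-\delta)}$. Theorem C.1 with $r=\sqrt{t_2/t_1}$ gives
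$$B\ge\frac12\,\Gamma\big(\sqrt{t_2/t_1}\big)\log\frac1{4\delta(1-\delta)} .$$

Finally,
$$\Gamma(t_2/t_1)=\frac{4t_1t_2}{(t_2-t_1)^2},\qquad\Gamma\big(\sqrt{t_2/t_1}\big)=\frac{4\sqrt{t_1t_2}\,(\sqrt{t_1}+\sqrt{t_2})^2}{(t_2-t_1)^2}.$$
We have $t_i\ge\lambda_i$ and $t_2-t_1\le(\lambda_2-\lambda_1)/(1-\lambda_2)$. Since $\lambda_2/\lambda_1=R$ and $(1-\lambda_2)^2\ge\beta$, these two quantities are at least $\beta\,\Gamma(R)$ and $\beta\,\Gamma(\sqrt R)$ respectively. ∎

For $\delta\le1/3$, both $(1-2\delta)\log\frac{1-\delta}\delta$ and $\log\frac1{4\delta(1-\delta)}$ are $\Omega(\log(1/\delta))$. The first is asymptotic to $\log(1/\delta)$ as $\delta\to0$. Theorem C.2 therefore gives the lower bounds in Theorems 2 and 3.
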